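# Fastest cooling of a convex body with constraints on the temperature gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study boundary control of the heat equation in a bounded convex domain, with box constraints on the control and a pointwise bound on the gradient of the state. We prove that one admissible state lies below all others at every point and at all times. It therefore solves the time optimal cooling problem, and it obeys an explicit feedback law. Among $C^2$ domains, only convex ones admit such a state for all feasible initial data. If the lower control bound is low enough, we determine the minimal cooling time from a uniform temperature up to an additive constant. One forward sweep of an explicit lattice scheme approximates the optimal state. For Dirichlet control the error is $O(h^{1/2})$ in the maximum norm. It is $O(h|\log h|)$ if there is no lower control bound, the initial state satisfies the gradient bound strictly, and either this state is concave or the domain is smooth and uniformly convex.

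**Mathematics Subject Classification (2020):** 49K20, 49M25, 49N35, 35K60, 65M15

**Keywords:** Time optimal control, gradient constraints, feedback law, error estimates

## 1 Introduction

A hot workpiece should be cooled quickly, but steep temperature gradients damage it. Deckelnick, Günther and Hinze [5] take this conflict as their motivation. They analyze a stationary model problem with distributed control and obtain an $L^2$ error of order $h^{1/2}|\log h|^{1/2}$. This leaves open the question behind the model: how fast can a body be cooled through its surface under a gradient bound, and by which control?

We answer this question for the heat equation in a convex body $\Omega\subset\mathbb R^d$ with boundary $\Gamma$. The temperature $y$ and the control $u$ satisfy
$$y_t=\Delta y,\quad |\nabla y|\le\delta\ \text{ in }\Omega,\qquad \beta\partial_\nu y+y=u,\quad a\le u\le b\ \text{ on }\Gamma .$$
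One expects a trade-off, since cooling one part of the surface creates gradients that restrict cooling elsewhere and later. Moreover, the minimum of two admissible controls need not be admissible. Our main result, Theorems 2.1 and 2.5, says that there is no trade-off. There is an admissible state $y^*$ such that
$$y^*(x,t)\le y(x,t)\quad\text{for all }x,\ t\text{ and all admissible }y,$$
and for $\beta>0$ its control is
$$u^*=\max\Big\{a,\ y^*-\beta\sqrt{\delta^2-|\nabla_\Gamma y^*|^2}\Big\}.$$
Neither smoothness of $\Gamma$ nor a Slater condition is needed. Theorem 2.6 shows that convexity cannot be dropped. For sufficiently low $a$, Theorem 2.7 gives the minimal cooling time from a uniform temperature up to an additive constant.

The order structure also removes the need for adjoint variables and optimization loops. We present an explicit scheme with maximum norm error $O(h^{1/2})$ if $\beta=0$ or $a=-\infty$ (Theorem 5.1). Suppose that $a=-\infty$, that the initial state $y_0$ is strictly feasible, and that $y_0$ is concave or $\Omega$ is smooth and uniformly convex. Then the error is $O(h|\log h|)$ (Theorem 5.2). This includes a uniformly hot convex polyhedron. We prove no error estimate for Robin control with an active lower bound.

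We now turn to earlier work. Optimality conditions for elliptic problems with gradient constraints are due to Casas and Fernández [4]. Error estimates are given in [5, 19], and for one space dimension in [2]. For parabolic problems, Ludovici and Wollner [16] treat spatially averaged gradient constraints, and [1] treats time optimal control without gradient constraints. Tröltzsch [24] proves a bang-bang principle under finitely many functional state constraints. In one dimension, where there is no tangential derivative, controls that follow the constraint are classical in the engineering literature [26]. A related one-dimensional reduction of a gradient constraint to a boundary condition occurs in option pricing [21]. Prescribing $|\nabla y|$ on the boundary is known for harmonic functions as the Backus problem [6, 10]. Our existence proof combines Nisio's envelope of semigroups [18] with an invariance argument in the spirit of Brezis and Stampacchia [3]. Other borrowed techniques are credited where they are used.

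We know of no earlier solution of the gradient constrained cooling problem for general convex bodies in dimension $d\ge2$.

## 2 Mathematical setting

Let $\Omega\subset\mathbb R^d$, $d\ge 2$, be a bounded convex domain with $B_r(0)\subset\Omega$. Write $Q=\Omega\times(0,\infty)$ and $\Sigma=\Gamma\times(0,\infty)$. Convexity gives
$$\bar\Omega+B_{(\lambda-1)r}(0)\subset\lambda\Omega\qquad(\lambda>1),\tag{2.1}$$
and $|\nabla z|\le\delta$ in $\Omega$ means that $z$ is $\delta$-Lipschitz. Fix $\delta>0$, $\beta\ge0$, $-\infty\le a<b<\infty$ and
$$y_0\in X:=\{z\in C(\bar\Omega)\mid |\nabla z|\le\delta,\ a\le z\le b\}.$$

Solutions of the heat equation are called caloric. A bounded caloric function in a Lipschitz cylinder has a nontangential limit at almost every $(x_0,t_0)\in\Sigma$. This is a limit within each region $|x-x_0|+|t-t_0|^{1/2}\le \kappa\operatorname{dist}(x,\Gamma)$; see [7, 11]. For caloric $y$ with bounded gradient, it defines the normal and tangential parts $\partial_\nu y$ and $\nabla_\Gamma y$ of $\nabla y$ on $\Sigma$. Green's formula follows by exhausting $\Omega$ with $\theta\Omega$, $\theta\uparrow1$.

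A state $y\in C(\bar Q)$ is *admissible* if it is caloric in $Q$, $y(0)=y_0$, and
$$|\nabla y|\le\delta\ \text{ in }Q,\qquad a\le u:=\beta\partial_\nu y+y\le b\ \text{ a.e. on }\Sigma .$$
Every caloric function with $|\nabla y|\le\delta$ satisfies
$$|y(x,t)-y(x,s)|\le C\big(|t-s|^{1/2}+|t-s|\big),\qquad C=C(\Omega,\delta).\tag{2.2}$$
Indeed, for $\epsilon\le r$ the mean of $y$ over $B_\epsilon((1-\epsilon/r)x)\subset\Omega$ differs from $y(x,\cdot)$ by at most $C\epsilon$. Its time derivative is bounded by $d\delta/\epsilon$. Now take $\epsilon=\min\{r,|t-s|^{1/2}\}$.

We call $z\in C(\bar\Omega\times[0,T])$ an *upper function* if
$$|\nabla z|\le\delta,\qquad z_t-\Delta z\ge0\ \text{ in distributions},\qquad z(0)\ge y_0,$$
and, for finite $a$, if $\beta\partial_\nu z+z\ge a$ on the lateral boundary. When $a$ is finite and $\beta>0$, we also require that $z$ is smooth in the interior, $z_t-\Delta z$ is bounded, and $\nabla z$ has nontangential limits almost everywhere. Admissible states are upper functions.

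**Theorem 2.1.** *There is an admissible state $y^*$ with $y^*\le z$ on $\bar\Omega\times[0,T]$ for every $T$ and every upper function $z$. In particular, $y^*$ is the smallest admissible state. It satisfies $\partial_\nu y^*\le0$ a.e. on $\Sigma$.*

*Proof.* First let $a$ be finite, and add a constant to make $a=0$. Let $R_t$ and $N_t$ be the heat semigroups on $L^2(\Omega)$ for the boundary conditions $\beta\partial_\nu y+y=0$ and $\partial_\nu y=0$. Both preserve order, and $0\le R_tz\le N_tz$ for $z\ge0$.

On a convex domain $N_t$ does not increase Lipschitz constants, since the distance between two reflected Brownian motions driven by the same noise is nonincreasing [23]. Hence $N_tX\subset X$. Define
$$\Pi_tz(x):=\sup_{\xi\in\Omega}\big(R_tz(\xi)-\delta|x-\xi|\big),$$
the smallest $\delta$-Lipschitz majorant of $R_tz$. For $z\in X$, the function $N_tz$ is one such majorant. Thus
$$R_tz\le\Pi_tz\le N_tz\qquad(z\in X).\tag{2.3}$$
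It follows that $\Pi_t$ maps $X$ into $X$. It preserves order, and $\Pi_s\Pi_t\ge\Pi_{s+t}$.

For a partition $\pi$ of $[0,t]$, let $\Pi_\pi$ be the corresponding composition of these maps. Put
$$y^*(t):=\sup_\pi\Pi_\pi y_0\in X,\qquad y^*(0):=y_0.$$
Refining $\pi$ increases $\Pi_\pi y_0$, and $X$ is compact in $C(\bar\Omega)$. The supremum is therefore the uniform limit of an increasing sequence. Using partitions of $[0,t+s]$ that contain $t$, we deduce from (2.3) that
$$R_sy^*(t)\le y^*(t+s)\le N_sy^*(t).\tag{2.4}$$
As $s\to0$, both semigroups converge to the identity in $L^2$, uniformly on the compact set $X$. The $L^2$ and uniform topologies agree on $X$, so $y^*\in C(\bar Q)$.

Subtract $y^*(t)$ in (2.4), divide by $s$, test with a function $\phi\ge0$, and let $s\to0$ in the sense of distributions in $t$. For $\phi\in C_c^\infty(\Omega)$, both outer terms tend to $\int_\Omega y^*\Delta\phi$. Hence $y^*$ is caloric. For $\phi\in C^1(\bar\Omega)$, the spectral theorem shows that the outer terms converge boundedly to minus the bilinear forms of the semigroups. This gives
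$$-\frac1\beta\int_\Gamma y^*\phi\ \le\ \frac{d}{dt}\int_\Omega y^*\phi+\int_\Omega\nabla y^*\cdot\nabla\phi\ \le\ 0,$$
where the left inequality is asserted only for $\beta>0$. The middle term equals $\int_\Gamma\partial_\nu y^*\,\phi$. Therefore $\partial_\nu y^*\le0$ and $0\le u^*\le y^*\le b$, so $y^*$ is admissible.

If $z$ is an upper function, the maximum principle yields $z(t+s)\ge R_sz(t)$. Since $z(t+s)$ is $\delta$-Lipschitz, we get $z(t+s)\ge\Pi_sz(t)$. Iteration gives $z\ge y^*$.

Finally let $a=-\infty$. Apply the result just proved with $\beta=0$ and a finite lower bound $a'$. By (2.2) and minimality, the resulting state on $[0,T]$ is independent of $a'$ once $a'$ is sufficiently negative. This defines $y^*$. It is admissible for every $\beta$ because $\partial_\nu y^*\le0$. It lies below every upper function because upper functions are bounded. ∎

**Remark 2.2.** The state $y^*$ minimizes every cost that is nondecreasing in $y$. In particular, it minimizes the time needed to bring the maximal or the mean temperature below a given level. For $\beta=0$, $a\ge0$ and $y_d\le a$, it also minimizes
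$$\frac12\int_0^T\!\!\int_\Omega|y-y_d|^2+\frac\alpha2\int_0^T\!\!\int_\Gamma|u|^2$$
for all $\alpha\ge0$ at once. By the strong maximum principle, an admissible state that differs from $y^*$ before time $t$ is strictly warmer throughout $\Omega$ at time $t$.

**Remark 2.3.** Write $S_ty_0:=y^*(t)$. As the smallest upper function, $y^*$ is independent of $b$ and monotone in $y_0$. Admissible states can be shifted in time and concatenated, so $S_{t+s}=S_tS_s$. If $a=-\infty$, then $S_t$ commutes with adding constants and is therefore nonexpansive in $C(\bar\Omega)$. The state for $a=-\infty$ coincides with the state for a finite $a$ as long as its control remains at least $a$.

The next lemma excludes unused cooling capacity at the boundary.

**Lemma 2.4.** *Let $(x_0,t_0)\in\Sigma$ and $|p|<\delta$. Suppose that on $\bar\Omega\times[0,t_0]$*
$$y^*(x,t)\le y^*(x_0,t_0)+p\cdot(x-x_0)+o\big(|x-x_0|+|t-t_0|^{1/2}\big).\tag{2.5}$$
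*Then $a$ is finite. If the normal $\nu(x_0)$ exists, then $\beta p\cdot\nu(x_0)+y^*(x_0,t_0)\le a$.*

*Proof.* Suppose that the conclusion fails. Let $\nu_0$ be the outer unit normal of a supporting hyperplane at $x_0$. With $s=-x\cdot\nu_0$, the function
$$\chi(x,t)=|x|^2-t-\tfrac12+(2d+1)\big(s-\tfrac12s^2\big)$$
is caloric. In the half cylinder $\{|x|\le1,\ s\ge0,\ -1\le t\le0\}$, it is at least $\frac12$ where $|x|=1$ or $t=-1$. On $U=(\bar\Omega\cap\bar B_\epsilon(x_0))\times[t_0-\epsilon^2,t_0]$ put
$$\psi=y^*(x_0,t_0)+p\cdot(x-x_0)+\eta\epsilon\,\chi\Big(\frac{x-x_0}\epsilon,\frac{t-t_0}{\epsilon^2}\Big).$$
Choose first $\eta$ and then $\epsilon$ small. Then $|\nabla\psi|\le\delta$, and $\psi>y^*$ where $|x-x_0|=\epsilon$ or $t=t_0-\epsilon^2$. For finite $a$ we also have $\beta\partial_\nu\psi+\psi>a$ on $U\cap\Sigma$, because the normal of a convex body is continuous at points where it is unique.

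Let $\gamma$ be smooth and convex with $0\le\gamma'\le1$, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Define $z=y^*-\gamma(y^*-\psi)$ in $U$ and $z=y^*$ elsewhere in $\bar\Omega\times[0,t_0]$. In $U$ we have
$$\nabla z=(1-\gamma')\nabla y^*+\gamma'\nabla\psi,\qquad z_t-\Delta z=\gamma''|\nabla(y^*-\psi)|^2\ge0 .$$
Moreover, $z\ge(1-\gamma')y^*+\gamma'\psi$ since $\gamma(s)\le s\gamma'(s)$. Thus $z$ is an upper function. But $z(x_0,t_0)<y^*(x_0,t_0)$, which contradicts Theorem 2.1. ∎

**Theorem 2.5.** *At almost every point of $\Sigma$ we have $u^*=a$ or $|\nabla y^*|=\delta$. For $\beta>0$,*
$$u^*=\max\Big\{a,\ y^*-\beta\sqrt{\delta^2-|\nabla_\Gamma y^*|^2}\Big\}\quad\text{a.e. on }\Sigma.\tag{2.6}$$

*Proof.* Consider a point $(x_0,t_0)$ where $\nu$ exists and $\nabla y^*$ has a nontangential limit $p$. Set
$$y_\epsilon(x,t)=\epsilon^{-1}\big(y^*(x_0+\epsilon x,t_0+\epsilon^2t)-y^*(x_0,t_0)\big)-p\cdot x .$$
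Then $\nabla y_\epsilon\to0$ locally uniformly in $\{x\cdot\nu(x_0)<0\}\times\mathbb R$. By interior estimates, the same holds for $\partial_ty_\epsilon=\Delta y_\epsilon$. The functions $y_\epsilon$ are $2\delta$-Lipschitz in $x$ and vanish at the origin. They therefore tend to zero uniformly on bounded parts of their domains.

Hence (2.5) holds, and Lemma 2.4 gives the first assertion. By admissibility, $u^*$ is at least as large as each entry of the maximum in (2.6). Since $\partial_\nu y^*\le0$, it equals one of them. ∎

In the next theorem only, $\Omega$ is not convex.

**Theorem 2.6.** *Let $\Omega$ be a bounded nonconvex domain of class $C^2$. There is $y_0\in C(\bar\Omega)$ with $|\nabla y_0|\le\delta$ such that, for every $T>0$, no caloric $y\in C(\bar\Omega\times[0,T])$ with $y(0)=y_0$ satisfies $|\nabla y|\le\delta$.*

*Proof.* Some normal curvature of $\Gamma$ is negative. In suitable coordinates $x=(x_1,x')=(x_1,x'',x_d)$, the domain is therefore given near $0$ by $x_d>f(x_1,x'')$, where $f(0)=0$, $\nabla f(0)=0$ and $f_{x_1x_1}(0)<0$. For small $\ell\le\frac13$ put
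$$\zeta(x')=\big(\min\{-x_d-|x''|,\ \ell-|x'|\}\big)_+,\qquad y_0=\delta\big(x_1+\mathbf 1_{\{0<x_1<\ell\}}(\ell-x_1)\zeta^2\big).$$
The jump of $y_0$ lies in $\{0\}\times\operatorname{supp}\zeta$, which does not meet $\Omega$. Also $(1-\zeta^2)^2+8\ell^2\zeta^2\le1$. Hence $|\nabla y_0|\le\delta$ in $\Omega$, and $y_0$ extends continuously to $\bar\Omega$.

Suppose that $y$ exists. The points $x^\pm=\pm\frac\ell2e_1$ belong to $\Omega$. So does the segment between them after an arbitrarily small shift in the direction $e_d$. Thus $y(x^+,t)-y(x^-,t)\le\delta\ell$.

At an interior point, $y$ agrees up to $o(t)$ with the Gaussian average of the local initial data. Near $x'=0$, the function $\zeta^2$ is nonnegative, nonzero and homogeneous of degree two. Consequently
$$y(x^+,t)-y(x^-,t)=\delta\ell+ct+o(t)\quad\text{with }c>0,$$
a contradiction. ∎

We return to convex $\Omega$ and define
$$\Lambda:=\min\{\|\nabla w\|_{L^\infty(\Omega)}\mid-\Delta w=1\text{ in }\Omega\}>0 .$$
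The minimum exists by compactness.

**Theorem 2.7.** *Let $y_0\equiv b$, $\Theta>0$ and $a\le b-\Theta-\delta(\beta+\operatorname{diam}\Omega)$. The minimal time $T^*$ at which an admissible state satisfies $y(T^*)\le b-\Theta$ obeys*
$$\frac{\Lambda\Theta}\delta\le T^*\le\frac{\Lambda\Theta}\delta+\Lambda\operatorname{diam}\Omega .$$

*Proof.* Take $b=0$, and first let $a=-\infty$. For $m(t)=\max_{\bar\Omega}y^*(t)$ we show
$$-\delta t/\Lambda\le m(t)\le\delta\operatorname{diam}\Omega-\delta t/\Lambda.\tag{2.7}$$
If $w$ attains $\Lambda$, then $\frac\delta\Lambda(w-\min w-t)$ is an upper function. This gives the right inequality.

By Remark 2.3, $m$ is subadditive. Hence $m(t)/t$ converges to its infimum $-c$ as $t\to\infty$, and $0<c<\infty$ by the right inequality and (2.2). The functions
$$w_T=\frac1T\int_0^T\big(y^*(\cdot,s)-y^*(0,s)\big)\,ds$$
are $\delta$-Lipschitz, and $\Delta w_T=y^*(T)/T\to-c$ uniformly. A subsequential limit shows that $\Lambda\le\delta/c$. This proves (2.7), and with it the theorem for $a=-\infty$.

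A finite $a$ cannot shorten the time. On the other hand, until $m$ reaches $-\Theta$, the control just considered is at least $-\Theta-\delta(\operatorname{diam}\Omega+\beta)\ge a$. Afterwards we continue admissibly with $N_t$. ∎

**Remark 2.8.** For smooth $\Omega$, the number $d\Lambda$ is the analytic content studied by Gustafsson and Khavinson [9]. Gardiner, Ghergu and Sjödin [8] prove that it is at most the radius of a ball of the same volume, and balls attain this bound. Among smooth convex bodies of given volume, the ball therefore has the lowest optimal long-time cooling rate $\delta/\Lambda$.

## 3 Regularity of the optimal state

From now on $T>0$ is arbitrary, and constants may depend on $\Omega$, $\delta$, $y_0$ and $T$. The next proof compares heat flows running at different speeds, as in the space-time estimates of [14].

**Lemma 3.1.** *If $\beta=0$ or $a=-\infty$, then $|y^*_t|\le Ct^{-1/2}$ in $\Omega\times(0,T]$.*

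*Proof.* Let $\frac12\le\mu\le2$ and $0<\epsilon\le1$. Put $\lambda=1+2\delta\epsilon/r$ and $\sigma=\lambda\sqrt\mu$. For $x\in\bar\Omega$ define
$$z(x,t)=\min_{\xi\in\lambda\bar\Omega}\Big\{y^*(\xi/\lambda,\mu t)+\frac{|\xi-x|^2}{2\epsilon}+\frac d\epsilon(\sigma-1)^2t\Big\}.$$
Every minimizer satisfies $|\xi-x|\le\delta\epsilon$, and so lies in $\lambda\Omega$ by (2.1). Substituting $\xi=x+k$ shows that $z$ is $\delta$-Lipschitz in $x$. If instead we substitute $\xi=\sigma x+k$, the expression in braces is caloric for each fixed $k$. Thus $z$ is locally a minimum of caloric functions, and $z_t-\Delta z\ge0$.

Since $z\ge a$ and $z(0)\ge y_0-C\epsilon$, the function $z+C\epsilon$ is an upper function. Taking $\xi=x$ in the minimum, we obtain
$$y^*(x,t)\le y^*(x,\mu t)+C\big(\epsilon+(\mu-1)^2t/\epsilon\big).$$
Choose $\epsilon=|\mu-1|\sqrt t$ and let $\mu\to1$ from either side. ∎

**Lemma 3.2.** *Let $a=-\infty$ and $\Gamma\in C^1$. Let $y\in C(\bar Q)$ be caloric with $y(0)=y_0$ and $|\nabla y|\le\delta$. Suppose that $y(t)\in C^1(\bar\Omega)$ for $t>0$, and that $|\nabla y|=\delta$ and $\partial_\nu y<0$ on $\Sigma$. Then $y=y^*$.*

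*Proof.* Theorem 2.1 gives $y\ge y^*$. For $0<\theta<1$ and $\eta>0$, maximize $y-\theta y^*-\eta t$ over $\bar\Omega\times[0,T]$. The maximum principle excludes interior points with $t>0$. At a point of $\Sigma$, the direction $\nabla y/\delta$ points into $\Omega$. In this direction $y$ increases at rate $\delta$, and $\theta y^*$ at rate at most $\theta\delta$. Hence the maximum is attained at $t=0$. Let $\theta\to1$ and $\eta\to0$. ∎

We extend $y^*$ to $\mathbb R^d$ by its smallest $\delta$-Lipschitz extension,
$$\bar y(x,t):=\max_{\xi\in\bar\Omega}\big(y^*(\xi,t)-\delta|x-\xi|\big).\tag{3.1}$$
For $x\notin\Omega$ a maximizer can be chosen on $\Gamma$, by moving $\xi$ towards $x$.

We also use the standard theory of uniformly oblique boundary conditions [15, Chapter XIII], [17], in the following form.

**(P)** Let $\Gamma$ and $F:\mathbb R^d\to\mathbb R$ be smooth. For smooth initial data satisfying the boundary condition, the problem $v_t=\Delta v$, $\partial_\nu v=F(\nabla_\Gamma v)$ has a classical solution. It is smooth up to $\Gamma$ for $t>0$ and exists as long as $\nabla v$ stays bounded. For $k\ge2$,
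$$|D^kv(\cdot,t)|\le C_k\big(1+t^{(1-k)/2}\big),$$
where $C_k$ depends only on $k$, $\Omega$, $F$ and $\sup|\nabla v|$. This bound is the local Hölder gradient estimate followed by Schauder estimates, on cylinders of radius comparable to $\min\{1,\sqrt t\}$.

**Theorem 3.3.** *Let $a=-\infty$ and assume one of the following:*

- **(A)** *$y_0$ is concave.*
- **(B)** *$\Gamma$ is smooth with positive principal curvatures, and $\|\nabla y_0\|_{L^\infty}<\delta$.*

*Then $|D^2y^*|\le Ct^{-1/2}$ in $\Omega\times(0,T]$, and $|\nabla y^*|=\delta$ everywhere on $\Sigma$. For $\xi\in\bar\Omega$, $x\in\mathbb R^d$ and $0<t\le T$,*
$$|\bar y(x,t)-y^*(\xi,t)-\nabla y^*(\xi,t)\cdot(x-\xi)|\le C_0t^{-1/2}|x-\xi|^2 .\tag{3.2}$$
*In case (A), $y^*(t)$ is concave. In case (B), $y^*\in C^\infty(\bar\Omega\times(0,\infty))$ and $\partial_\nu y^*\le-c<0$ on $\Sigma$.*

*Proof in case (A).* We use a concavity maximum principle of Korevaar's type [12]. For $0<\theta<1$, the function $w(x,t)=y^*(\theta x,\theta^2t)$ is caloric and smooth on $\bar\Omega\times(0,\infty)$, and $|\nabla w|\le\theta\delta$. For $\eta>0$, maximize
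$$\Phi=y^*(x_1,t)+y^*(x_2,t)-2w\big(\tfrac{x_1+x_2}2,t\big)-\eta t$$
over $\bar\Omega^2\times[0,T]$. Suppose that the maximum occurs at $t>0$.

If $x_1\in\Gamma$, then maximality and Lemma 3.1, applied at $x_2$, give (2.5) at $(x_1,t)$ with $p=\nabla w$. This contradicts Lemma 2.4. By symmetry, both points are interior. Translating them together gives $\Delta y^*(x_1,t)+\Delta y^*(x_2,t)-2\Delta w\le0$, whence $0\le\Phi_t\le-\eta$. The maximum therefore occurs at $t=0$. Letting $\theta\to1$ and $\eta\to0$ shows that $y^*(t)$ is concave, and hence so is $\bar y(t)$.

Let $G_s$ be the heat semigroup on $\mathbb R^d$. Then $s\mapsto G_s\bar y(t)$ is an upper function for the initial state $y^*(t)$. By Remark 2.3, $y^*(t+s)\le G_s\bar y(t)$ on $\bar\Omega$. Since the right side is $\delta$-Lipschitz on $\mathbb R^d$, Lemma 3.1 and (3.1) give
$$\bar y(t)-Cst^{-1/2}\le\bar y(t+s)\le G_s\bar y(t)\quad\text{on }\mathbb R^d .$$
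Letting $s\to0$ yields $\Delta\bar y(t)\ge-Ct^{-1/2}$ in distributions. Concavity now implies $-Ct^{-1/2}I\le D^2\bar y\le0$ on $\mathbb R^d$, which proves (3.2). Finally, $|\nabla\bar y|=\delta$ outside $\bar\Omega$, and by continuity also on $\Gamma$.

*Proof in case (B).* We solve
$$v_t=\Delta v\ \text{ in }Q,\qquad\partial_\nu v=\sqrt{1-|\nabla_\Gamma v|^2}\ \text{ on }\Sigma.\tag{3.3}$$
The difficulty is to keep $\partial_\nu v$ away from zero. We adapt Urbas' obliqueness argument for the second boundary value problem [25]. Put
$$\theta=\|\nabla y_0\|_{L^\infty}/\delta,\qquad c_0=\tfrac12\sqrt{1-\theta^2},\qquad K=2/(1-\theta).$$
Let $\mathbf n$ be a smooth field on $\bar\Omega$ with $|\mathbf n|\le1$ that equals $-\nabla\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$.

*Step 1: compatible initial data.* Approximate $-y_0/\delta$ uniformly by a smooth $w$ with $|\nabla w|\le\theta$. The method of characteristics gives a smooth solution of $|\nabla\varphi|=1$ near $\Gamma$ with
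$$\varphi=w,\qquad\partial_\nu\varphi=\sqrt{1-|\nabla_\Gamma w|^2}\quad\text{on }\Gamma.$$
Here $\partial_\nu\varphi>\partial_\nu w$ and $\partial_\nu\varphi\ge2c_0$. In a thin boundary layer we thus have $\mathbf n\cdot\nabla\varphi\ge c_0$, and $\varphi<w$ off $\Gamma$.

For small $\eta>0$, choose a smooth $\gamma$ with $0\le\gamma'\le1$, $\gamma=0$ on $(-\infty,-\eta]$, and $\gamma'=1$ near $0$. Set $v_0=w+\gamma(\varphi-w)$ in the layer and $v_0=w$ elsewhere. Then $v_0$ is smooth, satisfies the boundary condition in (3.3), and $|v_0-w|\le\eta$. From $\nabla v_0=(1-\gamma')\nabla w+\gamma'\nabla\varphi$ we get $|\nabla v_0|\le1$ and
$$\mathbf n\cdot\nabla v_0+K(1-|\nabla v_0|^2)\ge\gamma'c_0+(1-\gamma')\big(K(1-\theta)-1\big)\ge c_0 .\tag{3.4}$$

*Step 2: obliqueness.* Let $v$ solve (3.3) on $[0,t_1]$ with initial value $v_0$ and the regularity in (P). The maximum principle gives $|\nabla v|\le1$. Let $-\Delta\omega=1$ in $\Omega$ with $\omega=0$ on $\Gamma$, and put
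$$W=\mathbf n\cdot\nabla v+K(1-|\nabla v|^2)+A\omega .$$
For sufficiently large $A=A(\Omega)$,
$$W_t-\Delta W=-2\nabla\mathbf n:D^2v-\Delta\mathbf n\cdot\nabla v+2K|D^2v|^2+A\ge0 .$$
Suppose that $s:=\min W<c_0$. By (3.4), the minimum is attained on $\Sigma$, where $W=\partial_\nu v\geq 0$. At this point let $p=\nabla_\Gamma v$, so that $|p|^2=1-s^2$.

Let $\kappa>0$ be a lower bound for the principal curvatures. The derivative of $\partial_\nu v$ along $p$ vanishes, so $D^2v(\nu,p)\le-\kappa|p|^2$. Since $|\nabla v|$ is maximal on $\Gamma$,
$$0\le m:=\tfrac12\partial_\nu|\nabla v|^2\le s\,v_{\nu\nu}-\kappa(1-s^2).$$
From $\partial_\nu W\le0$ we also have $v_{\nu\nu}\le2Km+A'$, where $A'=A\|\nabla\omega\|_{L^\infty}$. Combining these inequalities gives
$$\kappa(1-s^2)\le(2Ks-1)m+A's .$$
In all cases, therefore,
$$\partial_\nu v\ge c_1:=\min\Big\{c_0,\frac1{2K},\frac\kappa{2A'}\Big\}\quad\text{on }\Gamma\times[0,t_1].$$

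*Step 3: passage to the limit.* Apply (P) with a smooth $F$ that equals $\sqrt{1-|p|^2}$ for $|p|^2\le1-c_1^2/4$. By Step 2 and continuity, $|\nabla_\Gamma v|^2$ never exceeds $1-c_1^2$. Thus $v$ is global, solves (3.3), and obeys derivative bounds independent of the approximation $v_0$. Lemma 3.2 gives $-\delta v(t)=S_t(-\delta v_0)$. Since $S_t$ is nonexpansive, we may let $v_0\to-y_0/\delta$. This proves all assertions except (3.2).

*Step 4: proof of (3.2).* Fix $t$. For $x\in\bar\Omega$, use Taylor's formula. Otherwise let $\xi_0\in\Gamma$ be a maximizer in (3.1), and put $e=(x-\xi_0)/|x-\xi_0|$. Then $\nabla y^*(\xi_0)+\delta e=\mu\nu(\xi_0)$ for some $\mu\ge0$. Since $|\nabla y^*(\xi_0)|=\delta$, it follows that $\mu^2-2\mu\,\partial_\nu y^*(\xi_0)=0$, so $\mu=0$. Consequently
$$\bar y(x)=y^*(\xi_0)+\nabla y^*(\xi_0)\cdot(x-\xi_0).$$
By obliqueness and convexity, every $\xi\in\bar\Omega$ satisfies
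$$c_1|x-\xi_0|\le(x-\xi_0)\cdot\nu(\xi_0)\le|x-\xi| .$$
Taylor expansion of $y^*(\xi_0)$ and $\nabla y^*(\xi_0)$ about $\xi$ now gives (3.2). ∎

## 4 Discretization

In this section and the next, $\beta=0$ or $a=-\infty$. Put
$$\mathbb Z_h=h\mathbb Z^d,\qquad\Omega_h=\Omega\cap\mathbb Z_h,\qquad\tau=h^2/(2d),\qquad t_n=n\tau.$$
We use the explicit heat step and the upwind gradient modulus of Rouy and Tourin [20]:
$$Pz(x)=z(x)+\tau\Delta_hz(x)=\frac1{2d}\sum_{i=1}^d\big(z(x+he_i)+z(x-he_i)\big),$$
$$H_hz(x)=\frac1h\Big(\sum_{i=1}^d\max\{0,\ z(x+he_i)-z(x),\ z(x-he_i)-z(x)\}^2\Big)^{1/2}.$$
The map $z\mapsto H_hz(x)$ is convex and positively homogeneous. It is nondecreasing in the values at the neighbours of $x$. For smooth $z$,
$$\big|H_hz-|\nabla z|\big|\le Ch\|D^2z\|_{L^\infty}.\tag{4.1}$$

Let
$$C_h:=\{z:\mathbb Z_h\to\mathbb R\mid H_hz\le\delta,\ z\ge a\}.$$
Neighbouring values of $z\in C_h$ differ by at most $\delta h$. By the monotonicity of $H_h$, the pointwise infimum of a family in $C_h$ that is bounded below at one node again belongs to $C_h$. For every $f$ defined on $\Omega_h$, there is thus a smallest $E_hf\in C_h$ with $E_hf\ge f$ on $\Omega_h$. Our scheme is
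$$Y^0=E_hy_0,\qquad Y^{n+1}=E_hPY^n .\tag{4.2}$$

**Lemma 4.1.** *We have $Y^{n+1}=PY^n$ on $\Omega_h$. Furthermore, for lattice functions $Z^0,\dots,Z^N$:*

1. *If $Z^n\in C_h$, and if $Z^0\ge y_0$ and $Z^{n+1}\ge PZ^n$ on $\Omega_h$, then $Z^n\ge Y^n$.*
2. *Suppose that $H_hZ^n>\delta$ on $\mathbb Z_h\setminus\Omega_h$ and that $Z^n(x)\to-\infty$ as $|x|\to\infty$. If $Z^0\le y_0$ and $Z^{n+1}\le PZ^n$ on $\Omega_h$, then $Z^n\le Y^n$.*

*Proof.* The set $C_h$ is convex and translation invariant, so $PY^n\in C_h$. This proves the first claim. Assertion 1 follows by induction.

For assertion 2, suppose that $Z^n\le Y^n$ on $\Omega_h$. At $x\notin\Omega_h$ we have $H_hZ^n>H_hY^n$. Hence some neighbour $x'$ satisfies
$$Z^n(x')-Z^n(x)>\max\{0,\ Y^n(x')-Y^n(x)\}.$$
Repeating this gives a path along which both $Z^n$ and $Z^n-Y^n$ increase strictly. The superlevel sets of $Z^n$ are finite, so the path reaches $\Omega_h$. Thus $Z^n\le Y^n$ on all of $\mathbb Z_h$. It follows that $Z^{n+1}\le PY^n=Y^{n+1}$ on $\Omega_h$, and induction applies. ∎

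**Remark 4.2.** The sequence $Y^n$ solves the discrete heat equation exactly, and its values at the exterior neighbours of $\Omega_h$ form the discrete Dirichlet control. By minimality,
$$\min\{Y^n-a,\ \delta-H_hY^n\}=0\quad\text{outside }\Omega_h.$$
This is an upwind eikonal equation. It can be solved by fast marching [22], which may be stopped once those neighbours have been reached.

## 5 Error analysis

Put
$$e_h:=\max\{|Y^n(x)-y^*(x,t_n)|\mid x\in\Omega_h,\ t_n\le T\}.$$
Every point of $\bar\Omega$ lies within $Ch$ of $\Omega_h$. The following bounds therefore also hold for the surface temperature, which is the control when $\beta=0$. The first proof uses mollification in the manner of Krylov [13].

**Theorem 5.1.** *Let $\beta=0$ or $a=-\infty$. For every $y_0\in X$ there is $h_0>0$ such that $e_h\le Ch^{1/2}$ for $0<h\le h_0$.*

*Proof.* Put $\epsilon=\sqrt h$ and $\lambda=1+L\epsilon$, with $L$ large and independent of $h$. Let $\phi_\epsilon$ be a standard mollifier supported in $B_\epsilon(0)$. Lemma 3.1 gives
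$$|y^*(x,\lambda^{\pm2}t)-y^*(x,t)|\le C\epsilon\qquad(t\le T).\tag{5.1}$$

*Upper bound.* Set
$$w(\cdot,t)=\phi_\epsilon*\max\{a,\bar y(\cdot/\lambda,t/\lambda^2)\}.$$
Then $|\nabla w|\le\delta/\lambda$ and $|D^kw|\le C\epsilon^{1-k}/\lambda$. By (4.1), $H_hw\le(\delta+C\epsilon)/\lambda\le\delta$ for large $L$, so $w(t)\in C_h$. By (2.1), $w$ is caloric near $\bar\Omega$, and there $w_{tt}=\Delta^2w$. Taylor's formula gives
$$|w(t+\tau)-Pw(t)|\le C\tau h^2\epsilon^{-3}=C\tau\epsilon\quad\text{on }\Omega_h .$$
Also $|w-y^*|\le C\epsilon$ on $\bar\Omega\times[0,T]$ by (5.1). Lemma 4.1 with $Z^n=w(t_n)+C\epsilon(1+t_n)$ yields $Y^n\le y^*(t_n)+C\epsilon$ on $\Omega_h$.

*Lower bound.* Extend $Y^n$ as a constant on each cube of side $h$ centred at a node, and put $w^n=\phi_\epsilon*Y^n\ge a$. Then $|D^kw^n|\le C\epsilon^{1-k}$, and Jensen's inequality gives $H_hw^n\le\delta$ on $\mathbb R^d$. By (4.1), $|\nabla w^n|\le\delta+C\epsilon\le\lambda\delta$.

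For large $L$ and small $h$, the convolution at points of $\bar\Omega/\lambda$ involves only nodes of $\Omega_h$. Hence $w^{n+1}=Pw^n$ there. On this set the piecewise linear interpolant $w$ in time satisfies
$$|w_t-\Delta w|\le|\Delta_hw^n-\Delta w^n|+\tau|\Delta\Delta_hw^n|\le C\epsilon .$$
Since also $w^0(x/\lambda)\ge y_0(x)-C\epsilon$, the function $w(x/\lambda,t/\lambda^2)+C\epsilon(1+t)$ is an upper function. Apply Theorem 2.1 at $t=\lambda^2t_n$ and use (5.1). This gives $y^*(t_n)\le Y^n+C\epsilon$ on $\Omega_h$. ∎

**Theorem 5.2.** *Let $a=-\infty$ and $\delta_0:=\|\nabla y_0\|_{L^\infty}<\delta$. Suppose that $y_0$ is concave or that $\Gamma$ is smooth with positive principal curvatures. Then there is $h_0>0$ such that*
$$e_h\le Ch|\log h|\qquad\text{for }0<h\le h_0 .$$

*Proof.* We construct two comparison sequences for Lemma 4.1. Throughout, $h^2\le s\le T+1$.

*Step 1: two extensions.* Put $y^-=\bar y$, and let $M=C_0s^{-1/2}$ be the constant in (3.2). For $x\notin\Omega$, let $\xi\in\Gamma$ be a maximizer in (3.1). The Lipschitz bound and (3.2) give
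$$\bar y(x+k)-\bar y(x)\ge\bar y(\xi+k)-\bar y(\xi)\ge\nabla y^*(\xi)\cdot k-M|k|^2 ,$$
where $|\nabla y^*(\xi)|=\delta$.

Next define
$$q_\xi(x)=y^*(\xi)+\nabla y^*(\xi)\cdot(x-\xi)+M|x-\xi|^2,\qquad y^+(x)=\inf_{\xi\in\bar\Omega,\ k\in\mathbb R^d}\big(q_\xi(x+k)+\delta|k|\big).$$
By (3.2) we have $\bar y\le y^+\le q_\xi$. Hence $y^+$ extends $y^*$ and also satisfies (3.2). It is $\delta$-Lipschitz, and $y^+-M|x|^2$ is concave. We conclude that
$$H_hy^+\le\delta+Chs^{-1/2}\ \text{ on }\mathbb Z_h,\qquad H_hy^-\ge\delta-Chs^{-1/2}\ \text{ on }\mathbb Z_h\setminus\Omega_h.\tag{5.2}$$

Let $\hat y$ be the heat flow on $\mathbb R^d$ of a $\delta_0$-Lipschitz extension of $y_0$. Then $|\nabla\hat y|\le\delta_0$ and $|D^k\hat y|\le Cs^{(1-k)/2}$. By (2.2), $|\hat y-y^*|\le C\sqrt s$ on $\bar\Omega$.

*Step 2: consistency.* Write $\mathcal Rz(s)=(z(s+\tau)-Pz(s))/\tau$. Define
$$\rho(x)=\min_{|e|=1}\max_{\xi\in\bar\Omega}e\cdot(\xi-x),$$
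which equals $\operatorname{dist}(x,\Gamma)$ in $\Omega$. On $\Omega_h$ we claim
$$|\mathcal Ry^\pm|+|\mathcal R\hat y|\le C_1s^{-1/2}\Big(\frac{h^2}{(\rho+3h)^2}+\frac{h^2}s\Big).\tag{5.3}$$
For $\hat y$ this is Taylor's formula. For $y^\pm$ and $\rho\le2h$, it follows from Lemma 3.1 and (3.2). For $\rho>2h$, interior estimates for the caloric function $D^2y^*$ give
$$|D^4y^*|+|y^*_{tt}|\le Cs^{-1/2}(\rho^{-2}+s^{-1})$$
on $B_{\rho/2}(x)\times[s,s+\tau]$, and Taylor's formula applies again.

To absorb the first term in (5.3), we use
$$B=h^2\log\max\{1,\ 2+\rho/h\}.$$
It satisfies $0\le B\le Ch^2|\log h|$ and $|\nabla B|\le h$. At $x\in\Omega_h$, the function $\rho$ is touched from above by an affine function of unit slope. Replacing $\rho$ by this function can only increase $\Delta_hB(x)$. Since $\frac{d^2}{d\sigma^2}\log(2+\sigma)=-(2+\sigma)^{-2}$, we obtain
$$\mathcal RB=-\Delta_hB\ge\frac{h^2}{(\rho+3h)^2}\quad\text{on }\Omega_h.\tag{5.4}$$

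*Step 3: comparison functions.* Let $L,A\ge1$ be constants, to be chosen in this order. For $s\ge s_0:=L^2h^2$ put
$$\sigma(s)=Lhs^{-1/2}\le1,\qquad g(s)=Ah\big(1+\log(s/s_0)+|\log h|\,(1-\sigma(s))\big),$$
$$Z^\pm(s)=y^\pm\pm\big(\sigma(\hat y-y^\pm)+2C_1s^{-1/2}B+g\big).$$
By (5.2), (4.1) and the sublinearity of $H_h$,
$$H_hZ^+\le\delta-\big(L(\delta-\delta_0)-C_2\big)hs^{-1/2}\quad\text{on }\mathbb Z_h,$$
$$H_hZ^-\ge\delta+\big(L(\delta-\delta_0)-C_2\big)hs^{-1/2}\quad\text{on }\mathbb Z_h\setminus\Omega_h,$$
where $C_2$ is independent of $L$ and $A$. Fix $L>C_2/(\delta-\delta_0)$, and take $h$ so small that $s_0\le 1$. Then $Z^+\in C_h$, and $H_hZ^->\delta$ outside $\Omega_h$. Moreover, $Z^-\le C-\delta|x|$.

For a scalar function $\alpha(s)$ we have
$$\mathcal R(\alpha z)(s)=\alpha(s)\mathcal Rz(s)+\frac{\alpha(s+\tau)-\alpha(s)}\tau\,z(s+\tau).$$
Together with (5.3) and (5.4), this gives on $\Omega_h$
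$$\pm\mathcal RZ^\pm\ge\frac{g(s+\tau)-g(s)}\tau-C\Big(\frac hs+\frac{h^2|\log h|}{s^{3/2}}\Big),$$
with $C$ independent of $A$. Since $\tau\le s$, the difference quotient is at least $g'(2s)$, where
$$g'(s)=A\Big(\frac hs+\frac{Lh^2|\log h|}{2s^{3/2}}\Big).$$
Hence $\pm\mathcal RZ^\pm\ge0$ for large $A$. Enlarging $A$ and using (2.2), we also get
$$\pm(Z^\pm(s_0)-y_0)\ge Ah-CLh\ge0\quad\text{on }\Omega_h .$$

*Step 4: conclusion.* Lemma 4.1 yields
$$Z^-(s_0+t_n)\le Y^n\le Z^+(s_0+t_n).$$
On $\Omega_h$ we have $\sigma|\hat y-y^*|\le Ch$ and $s^{-1/2}B+g\le Ch|\log h|$. Finally, (2.2) gives $|y^*(s_0+t_n)-y^*(t_n)|\le Ch$, which completes the proof. ∎

## 6 An explicit example

Let $a=-\infty$ and let $\Omega$ be the ellipsoid $\{\sum_i x_i^2/\ell_i^2<1\}$ with $\ell_1\le\dots\le\ell_d$. The function
$$y(x,t)=b-\delta\sum_{i=1}^d\frac{x_i^2/2+t}{\ell_i}$$
is caloric and satisfies $|\nabla y|\le\delta$. On $\Gamma$ we have $|\nabla y|=\delta$ and $\partial_\nu y<0$. By Lemma 3.2, it is the optimal state for its initial value. Since $S_t$ is nonexpansive, (2.7) gives
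$$\Lambda=\Big(\sum_{i=1}^d\ell_i^{-1}\Big)^{-1}.$$

For comparison, suppose that the surface temperature is required to be uniform in space. Time averaging, as in the proof of Theorem 2.7, shows that a long-time cooling rate $c$ then requires a solution of $-\Delta w=c$ with $w=0$ on $\Gamma$ and $|\nabla w|\le\delta$. This solution is
$$w=\frac{c\,\big(1-\sum_ix_i^2/\ell_i^2\big)}{2\sum_i\ell_i^{-2}},$$
so $c\le\delta\ell_1\sum_i\ell_i^{-2}$. For the semi-axes $(1,3,3)$, a uniform surface temperature thus permits at most the rate $11\delta/9$, whereas the optimal control achieves $15\delta/9$.

## References

[1] Bonifacius, L., Pieper, K., Vexler, B.: *A priori error estimates for space-time finite element discretization of parabolic time-optimal control problems*, arXiv:1802.00611 (2018).

[2] Brenner, S.C., Sung, L.-Y., Wollner, W.: *Finite element methods for one dimensional elliptic distributed optimal control problems with pointwise constraints on the derivative of the state*, arXiv:2001.10933 (2020).

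[3] Brezis, H., Stampacchia, G.: *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France **96**, 153–180 (1968).

[4] Casas, E., Fernández, L.: *Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state*, Appl. Math. Optim. **27**, 35–56 (1993).

[5] Deckelnick, K., Günther, A., Hinze, M.: *Finite element approximation of elliptic control problems with constraints on the gradient*, Numer. Math. **111**, 335–350 (2009).

[6] Díaz, G., Díaz, J.I., Otero, J.: *On an oblique boundary value problem related to the Backus problem in geodesy*, Nonlinear Anal. Real World Appl. **7**, 147–166 (2006).

[7] Fabes, E., Salsa, S.: *Estimates of caloric measure and the initial-Dirichlet problem for the heat equation in Lipschitz cylinders*, Trans. Amer. Math. Soc. **279**, 635–650 (1983).

[8] Gardiner, S.J., Ghergu, M., Sjödin, T.: *Analytic content and the isoperimetric inequality in higher dimensions*, J. Funct. Anal. **275**, 2284–2298 (2018).

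[9] Gustafsson, B., Khavinson, D.: *On approximation by harmonic vector fields*, Houston J. Math. **20**, 75–92 (1994).

[10] Kan, T., Magnanini, R., Onodera, M.: *The interior Backus problem: local resolution in Hölder spaces*, arXiv:2212.00413 (2022).

[11] Kemper, J.T.: *Temperatures in several variables: kernel functions, representations, and parabolic boundary values*, Trans. Amer. Math. Soc. **167**, 243–262 (1972).

[12] Korevaar, N.: *Capillary surface convexity above convex domains*, Indiana Univ. Math. J. **32**, 73–81 (1983).

[13] Krylov, N.V.: *On the rate of convergence of finite-difference approximations for Bellman's equations*, St. Petersburg Math. J. **9**, 639–650 (1998).

[14] Kuwada, K.: *Space-time Wasserstein controls and Bakry–Ledoux type gradient estimates*, Calc. Var. Partial Differential Equations **54**, 127–161 (2015).

[15] Lieberman, G.M.: *Second order parabolic differential equations*, World Scientific, Singapore, 1996.

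[16] Ludovici, F., Wollner, W.: *A priori error estimates for a finite element discretization of parabolic optimization problems with pointwise constraints in time on mean values of the gradient of the state*, SIAM J. Control Optim. **53**, 745–770 (2015).

[17] Nazarov, A.I., Ural'tseva, N.N.: *A problem with an oblique derivative for a quasilinear parabolic equation*, J. Math. Sci. **77**, 3212–3220 (1995).

[18] Nisio, M.: *On a non-linear semi-group attached to stochastic optimal control*, Publ. Res. Inst. Math. Sci. **12**, 513–537 (1976).

[19] Ortner, C., Wollner, W.: *A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state*, Numer. Math. **118**, 587–600 (2011).

[20] Rouy, E., Tourin, A.: *A viscosity solutions approach to shape-from-shading*, SIAM J. Numer. Anal. **29**, 867–884 (1992).

[21] Schmock, U., Shreve, S.E., Wystup, U.: *Valuation of exotic options under shortselling constraints*, Finance Stoch. **6**, 143–172 (2002).

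[22] Sethian, J.A.: *A fast marching level set method for monotonically advancing fronts*, Proc. Natl. Acad. Sci. USA **93**, 1591–1595 (1996).

[23] Tanaka, H.: *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J. **9**, 163–177 (1979).

[24] Tröltzsch, F.: *On some parabolic boundary control problems with constraints on the control and functional-constraints on the state*, Z. Anal. Anwendungen **1**(4), 1–13 (1982).

[25] Urbas, J.: *On the second boundary value problem for equations of Monge–Ampère type*, J. Reine Angew. Math. **487**, 115–124 (1997).

[26] Vigak, V.M.: *Optimal control of nonstationary temperature regimes* (in Russian), Naukova Dumka, Kiev, 1979.
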